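\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\eta_\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Phase Transition for Private Convex Optimization\\ under Relative Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
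\maketitle

\begin{abstract}
Relative sensitivity allows the gradients computed on two neighboring datasets to differ by a fraction $\eta$ of their norm, plus a constant $R$. It was introduced so that the error of private optimization would depend only on $R$, the sensitivity at the optimum. However, the existing guarantee degrades with both the dimension $d$ and the condition number $\kappa$. We study what any $(\eps,\delta)$-differentially private algorithm can gain from this assumption, and find a phase transition at $\es=\eps/\sqrt{d\log(1/\delta)}$. For $\eta\lesssim\es/\sqrt{\log\kappa}$, the minimax excess risk on $\mu$-strongly convex objectives is $\Theta(R^2/(\mu\es^2))$, the same as for $\eta=0$. For $\eta\gtrsim\es$, it is larger by the full factor $\kappa$, for all $\kappa$ up to $\exp\sqrt{d/\log(1/\delta)}$. In particular, no mechanism can remove the dependence on the dimension. For quadratics, we locate the threshold up to a constant, whatever the conditioning. Finally, we show that convex empirical risk minimization can reach the threshold, up to logarithms, without assuming or testing relative sensitivity: on every large enough dataset, one can privately find a point where the gradient is at most $\tilde O(1/\es)$ times its own sensitivity.
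\end{abstract}

\section{INTRODUCTION}

Differential Privacy (DP) \citep{dmns} limits what the output of an algorithm reveals about any single record. We write $x\sim y$ when two datasets of the same size differ in one record.

\begin{definition}[Differential Privacy]
An algorithm $\cA$ is $(\eps,\delta)$-DP if $\PP(\cA(x)\in E)\le e^\eps\PP(\cA(y)\in E)+\delta$ for all $x\sim y$ and all events $E$. It is $\rho$-zCDP if, for all $x\sim y$ and $\alpha>1$, the R\'enyi divergence of order $\alpha$ between $\cA(x)$ and $\cA(y)$ is at most $\alpha\rho$.
\end{definition}

To minimize a data-dependent objective $f_x:\R^d\to\R$ privately, one usually scales the noise to a bound on $\norm{\nabla f_x(\theta)-\nabla f_y(\theta)}$ that holds for all $\theta$. This can be very wasteful. In a regression problem, one record has a large effect on the gradient when the model fits badly, and a small effect when it fits well. A uniform bound makes the final model pay for all the bad ones.

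\citet{hmb} proposed to assume instead that
\begin{equation}\label{eq:rel}
\norm{\nabla f_x(\theta)-\nabla f_y(\theta)}^2\le\eta^2\norm{\nabla f_x(\theta)}^2+R^2 .
\end{equation}
The first term vanishes at the optimum, so one may hope for an error that depends on $R$ alone. Their Relative Gaussian Mechanism (RGM) achieves this with a noise variance that grows with the norm of the gradient. This variance itself leaks information: each release costs at least $2\alpha\eta^2d$ in R\'enyi divergence in their analysis, however large the noise. A single release therefore needs $\eta\lesssim\es$, where
\begin{equation}
\es=\frac{\eps}{\sqrt{d\log(1/\delta)}} .
\end{equation}
Gradient descent with condition number $\kappa$ makes about $\kappa$ releases or more, and so needs $\eta\lesssim\es/\sqrt\kappa$. \citet{hmb} ask whether a better mechanism could reduce the dependence on $d$.

Behind this question lies one that does not refer to any mechanism: \textbf{for which values of $\eta$ can we optimize as if the sensitivity were $R$ everywhere?} We show that the factor $\sqrt\kappa$ is avoidable, and that the factor $\sqrt d$ is not.

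Our contributions are as follows. \textbf{(i)} We show that a logarithmic number of noisy proximal steps attains the optimal risk of the case $\eta=0$, as long as $\eta\lesssim\es/\sqrt{\log\kappa}$. \textbf{(ii)} We show that for $\eta\gtrsim\es$ the minimax risk jumps by a factor $\kappa$, so that simply perturbing the minimizer becomes optimal. \textbf{(iii)} For quadratics, we identify the threshold up to a constant factor. \textbf{(iv)} For sums of convex losses, we give an algorithm that is private without~\eqref{eq:rel}, does not know $\eta$ or $R$, and matches (i) up to logarithms.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:transition} presents the phase transition, and Section~\ref{sec:erm} treats empirical risk minimization. The proofs are in the appendix.

\section{RELATED WORK}\label{sec:related}

\textbf{Data-dependent noise.} The classical ways to use a local sensitivity bound are smoothing \citep{nrs,bdrs} and Propose-Test-Release (PTR) \citep{ptr}. The RGM is a multidimensional form of the former, and \citet{hmb} use the latter to certify~\eqref{eq:rel} for least squares. Their tightness results concern the privacy analysis of the RGM, whereas our lower bounds apply to all algorithms. Gaussian noise with a data-dependent covariance, which we use for quadratics, was analyzed by \citet{brown21} for mean estimation and by \citet{brown24} for least squares. \citet{afzali} privatize arbitrary functions with finite range in $\R^d$, and in particular optimizers. Their error depends on the effect of deleting $\tilde O(d^{2.5}/\eps)$ records.

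\textbf{Private convex optimization.} Under absolute sensitivity ($\eta=0$), the optimal strongly convex rate is known and does not depend on $\kappa$ \citep{bst,su,gll}. Our algorithm iterates output perturbation \citep{cms} with geometrically increasing regularization. This is the localization scheme of \citet{fkt}, and a related scheme of \citet{az} was used by \citet{arora} to find private stationary points. These analyses bound the sensitivity of each step in advance. Under~\eqref{eq:rel} no such bound exists, and we bound the total sensitivity along the trajectory instead. \citet{menart} also adapt the noise to the gradient norm, but keep a uniform Lipschitz assumption. Our lower bounds start from a standard combination of tracing and group privacy \citep{buv,su}. The objectives that amplify it are new.

\textbf{Choosing a clipping threshold.} In practice, sensitivity is enforced by clipping \citep{abadi}, sometimes at a private quantile of the gradient norms \citep{andrew}. For mean estimation, \citet{hly} show that a suitable quantile gives an error proportional to the diameter of the dataset. Section~\ref{sec:erm} extends this type of guarantee to general convex losses. \citet{das}, \citet{alt} and \citet{lowy} replace a uniform Lipschitz bound with per-record bounds or with their moments, but these are still suprema over the whole domain. We borrow from \citet{lowy} the use of Lipschitz extensions in place of clipping.

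\section{OPTIMIZATION UNDER RELATIVE SENSITIVITY}\label{sec:setting}

A \emph{family} is a map $x\mapsto f_x$ from the datasets of some fixed size, over some set of records, to differentiable functions on $\R^d$. As in \citet[Theorem 2]{hmb}, $f_x$ need not be a sum over records.

\begin{definition}[Minimax risk]
A family has $(\eta,R)$-relative sensitivity if~\eqref{eq:rel} holds for all $x\sim y$ and all $\theta$. For $R,\mu>0$, we define
\[
\cE(\eta,\kappa)=\sup_{f}\ \inf_{\cA}\ \sup_x\ \E\big[f_x(\cA(x))-\min f_x\big].
\]
Here $f$ ranges over the families of $\mu$-strongly convex and $\kappa\mu$-smooth functions with $(\eta,R)$-relative sensitivity, and $\cA$ over the $(\eps,\delta)$-DP algorithms. We define $\cE_{\rm quad}(\eta)$ in the same way for $\mu$-strongly convex quadratics, with no bound on the smoothness.
\end{definition}

The lower bounds thus hold even for algorithms that know the family. Our algorithms only need to know $R$, $\mu$ and $\kappa$. We write
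\[
\Lambda=\log(1/\delta),\qquad E_0=\frac{R^2d\Lambda}{\mu\eps^2}=\frac{R^2}{\mu\es^2},
\]
so that $E_0$ is the classical rate under absolute sensitivity $R$. The letters $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants. In Section~\ref{sec:transition}, we assume that
\begin{equation}\label{eq:regime}
0<\eps\le1,\qquad 0\le\eta\le1,\qquad \delta\le(\eps/d)^2,\qquad 64\le\Lambda\le d .
\end{equation}
The upper bounds only use $\eps\le1$ and $1\le\Lambda\le d$.

\paragraph{Links to output perturbation.} At the minimizer of $f_x$, condition~\eqref{eq:rel} gives $\norm{\nabla f_y}\le R$. Neighboring minimizers are therefore within distance $R/\mu$, whatever the value of $\eta$. Adding Gaussian noise to the minimizer then has excess risk $O(\kappa E_0)$. The factor $\kappa$ comes from the noise that falls in steep directions. To remove this noise, we must use the data at points where the gradient is large, and this is where $\eta$ matters.

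\paragraph{Proximal steps.} Let $\prox_{\tau\Psi}(z)$ be the minimizer of $\Psi+\norm{\cdot-z}^2/(2\tau)$. The following standard fact says that the sensitivity of a proximal step is determined at the point where the step \emph{ends}.

\begin{lemma}\label{lem:prox}
Let $\Psi,\Psi'$ be convex and differentiable, $p=\prox_{\tau\Psi}(z)$ and $p'=\prox_{\tau\Psi'}(z)$. Then
\[
\norm{p-p'}\le\tau\norm{\nabla\Psi(p)-\nabla\Psi'(p)}.
\]
The same holds for the minimizers $p,p'$ of $\Psi,\Psi'$ when these functions are $\tau^{-1}$-strongly convex.
\end{lemma}

Indeed, in both cases $p'$ minimizes a $\tau^{-1}$-strongly convex function whose gradient at $p$ is $\nabla\Psi'(p)-\nabla\Psi(p)$.

\section{THE PHASE TRANSITION}\label{sec:transition}

\subsection{Algorithm and minimax guarantees}

\begin{definition}[Noisy proximal descent]\label{def:npd}
Let $\Psi$ be $\lambda$-strongly convex, let $\tau_t=2^{-t}/\lambda$, and let $Z_0,\dots,Z_T$ be independent $\mathcal N(0,I_d)$ vectors. Given noise levels $\sigma_t$, set
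\begin{equation}\label{eq:npd}
p_0=\argmin\Psi,\qquad p_t=\prox_{\tau_t\Psi}(\theta_{t-1})\ \ (t\ge1),\qquad \theta_t=p_t+\sigma_tZ_t ,
\end{equation}
and return $\theta_T$. The points $p_t$ are never released.
\end{definition}

We apply this scheme to $\Psi=f_x$ with $\lambda=\mu$, $T=\lceil\log_2\kappa\rceil$, and
\begin{equation}\label{eq:schedule}
\sigma_t^2=\beta_t\tau_t,\qquad \beta_t=\beta\Big(2^{-t/2}+\frac1{T+1}\Big),\qquad \beta=\frac{128R^2\Lambda}{\mu\eps^2}.
\end{equation}

\begin{theorem}[Phase transition]\label{thm:main}
Assume~\eqref{eq:regime}, and let $\kappa\ge3$.
\begin{enumerate}
\item[(i)] If $\eta\le c\,\es/\sqrt{\log\kappa}$, then $\cE(\eta,\kappa)\asymp E_0$. Noisy proximal descent attains this rate.
\item[(ii)] If $\eta\ge C\max\{\es,\ \eps\log(\kappa)/d\}$, then $\cE(\eta,\kappa)\asymp\kappa E_0$. Output perturbation attains this rate.
\end{enumerate}
When $\log\kappa\le\sqrt{d/\Lambda}$, the condition in (ii) is simply $\eta\ge C\es$.
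\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}. Below the threshold, the relative term in~\eqref{eq:rel} costs only a constant factor. Above it, assumption~\eqref{eq:rel} is worth no more than the bound $R/\mu$ on the distance between neighboring minimizers.

\paragraph{Scale of the noise.} The noise levels~\eqref{eq:schedule} depend neither on the data nor on $\eta$. Step $t$ has a privacy cost of about $\eta^2\tau_t\norm{\nabla f_x(p_t)}^2/\beta_t$ from the relative term, and this quantity is unbounded. However, the same step lowers the objective by at least $\tau_t\norm{\nabla f_x(p_t)}^2$. Since we start at the minimum, the steps can only undo the effect of the noise, whose law is known. The two terms of $\beta_t$ pay for the absolute and relative parts of~\eqref{eq:rel}, respectively.

\paragraph{The dimension cannot be removed.} Part (ii) holds for any noise distribution and any amount of computation. For optimization, it answers the question of \citet{hmb} in the negative: the condition $\eta\lesssim\es$, which the RGM needs for one release, is needed by every algorithm that attains the rate $E_0$ on ill-conditioned problems. The theorem makes no claim about the release of a single vector.

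\subsection{Why the risk jumps}

The lower bound starts from a well-conditioned family $h_x$ with absolute sensitivity of order $R$. With constant probability, any private algorithm lands in the region where $h_x-\min h_x\gtrsim E_0$. In this region, the gradient has norm at least of order $R/\es$. A perturbation of size $R$ is therefore also a \emph{relative} perturbation of size $O(\es)$, and relative perturbations are not affected by rescaling. So if $\eta\gtrsim\es$, we can make the objective $\kappa$ times steeper in this region without violating~\eqref{eq:rel}.

We do this by setting $f_x=\psi(h_x)$ for a convex function $\psi$. The factor $\psi'(h_x)$ also depends on the data, so we build $h_x$ in such a way that one record changes its \emph{value} by only a fraction $O(\eps/d)$ of $E_0$. This allows $\psi'$ to grow very fast, and explains why $\kappa$ can be as large as $e^{c\eta d/\eps}$.

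\subsection{Quadratic objectives}

For quadratics, the factor $\sqrt{\log\kappa}$ can be removed, and the threshold remains at $\es$.

\begin{theorem}[Threshold for quadratics]\label{thm:quad}
Assume~\eqref{eq:regime}. If $\eta\le\es/10$, then $\cE_{\rm quad}(\eta)\le8E_0$. For every $\eta$,
\[
\cE_{\rm quad}(\eta)\ge c\,E_0\,e^{c\eta/\es}.
\]
\end{theorem}

The upper bound is attained by one Gaussian sample, centered at the minimizer, with covariance proportional to the inverse Hessian. The proof is in Appendices~\ref{app:quadup} and~\ref{app:quadlow}.

\paragraph{Tightness.} Both rates in Theorem~\ref{thm:main} are tight up to constants, including their dependence on $\delta$. We do not determine the risk between the two regimes. For $\kappa$ polynomial in $d$ and $\log\kappa\le\sqrt{d/\Lambda}$, they are separated by a factor $O(\sqrt{\log d})$ in $\eta$. Note also that the lower bounds are worst-case statements about assumption~\eqref{eq:rel}, and that more structure can help. In least squares, a record changes the Hessian by a low-rank matrix, and a dimension-free bound on the leverage suffices under $(\eps,\delta)$-DP \citep{brown24}.

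\section{THE SPECIAL CASE OF EMPIRICAL RISK MINIMIZATION}\label{sec:erm}

We now let $f_x=\frac1n\sum_{i=1}^n\ell_i$, where each record is a loss $\ell_i$. In this setting, \eqref{eq:rel} typically holds for well-behaved datasets only, and with unknown constants. \citet{hmb} handle least squares by guessing a preconditioner and testing it with PTR. We show that no such test is needed, for any convex losses.

\subsection{A guarantee that holds on every dataset}

Let $\cL$ be the class of convex, $L$-smooth, nonnegative losses on $\R^d$ with $\ell(0)\le B$. The constants $L$ and $B$ will only appear inside logarithms, so very crude values suffice. We assume neither strong convexity, nor bounded gradients, nor a bounded domain.

\begin{theorem}\label{thm:erm}
Let $0<\rho\le1$, $0<\gamma<1$, $0<\xi\le\sqrt{LB}$ and $T=\lceil\log_2(32n^2LB/\xi^2)\rceil$. There are an integer
\[
k\le C\,T^{5/2}\sqrt{\frac{d+\log(T/\gamma)}{\rho}}
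\]
and a $\rho$-zCDP algorithm on $\cL^n$ with the following property. On every dataset, with probability at least $1-\gamma$, its output $\hat\theta$ satisfies
\begin{equation}\label{eq:cert}
\Big\lVert\sum_{i\in I}\nabla\ell_i(\hat\theta)\Big\rVert\le40k\,\max\Big\{\xi,\ \max_{i\in I}\norm{\nabla\ell_i(\hat\theta)}\Big\}
\end{equation}
for all $I\subseteq\{1,\dots,n\}$ with $|I|\ge n-k$. The algorithm approximately solves $O(T^2)$ convex programs.
\end{theorem}

The proof is in Appendix~\ref{app:erm}. Both sides of~\eqref{eq:cert} are evaluated at $\hat\theta$, so the size of the gradients elsewhere plays no role. The freedom in $I$ means that the guarantee also holds after discarding any $k$ outliers. To relate it to~\eqref{eq:rel}, define
\[
\sens_x(\theta)=\frac1n\max_{i,j}\norm{\nabla\ell_i(\theta)-\nabla\ell_j(\theta)}.
\]
This is the largest change in $\nabla f_x(\theta)$ when one record is replaced by a copy of another.

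\begin{corollary}\label{cor:erm}
Let $n\ge80k$. With probability at least $1-\gamma$,
\begin{equation}\label{eq:selfnorm}
\norm{\nabla f_x(\hat\theta)}\le80k\,\sens_x(\hat\theta)+\xi .
\end{equation}
On this event, $\norm{\nabla f_x(\hat\theta)}\le160kR+2\xi$ for every pair $(\eta,R)$ such that $\eta\le1/(160k)$ and $\sens_x\le\eta\norm{\nabla f_x}+R$ for the dataset at hand.
\end{corollary}

To see this, take $I=\{1,\dots,n\}$ in~\eqref{eq:cert} and use $\norm{\nabla\ell_i}\le\norm{\nabla f_x}+n\sens_x$.

\paragraph{Conversion to $(\eps,\delta)$-DP.} Taking $\rho=\eps^2/(16\Lambda)$ gives $(\eps,\delta)$-DP for $\eps\le1\le\Lambda$ \citep{bs}, and then $k=\tilde O(1/\es)$. So~\eqref{eq:selfnorm} says that we can always descend until the relative sensitivity at the current point reaches the threshold of Theorem~\ref{thm:main}, up to logarithms. If $f_x$ is $\mu$-strongly convex, the second claim gives excess risk $\tilde O(E_0)+O(\xi^2/\mu)$, with the best valid $R$. For the losses $\ell_i=\norm{\cdot-z_i}^2/2$, inequality~\eqref{eq:selfnorm} recovers the bound of \citet{hly} up to logarithms.

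\paragraph{Tightness.} The factor $\sqrt{d/\rho}$ is necessary, and so is some power of $T$. We have not closed the gap between the exponents $1/2$ and $5/2$.

\begin{proposition}\label{prop:tight}
Let $d\ge8$ and $\xi\le\sqrt{LB}$, and let $k\le n/80$ be a positive integer. If a $\rho$-zCDP algorithm on $\cL^n$ satisfies~\eqref{eq:cert} for $I=\{1,\dots,n\}$ with probability at least $1/2$ on every dataset, then $k\ge\frac1{230}\sqrt{d\log(2LB/\xi^2)/\rho}$.
\end{proposition}

\subsection{Finding the clipping level and the point together}\label{sec:algo}

We look for a level $G$ and a point that is nearly stationary for the losses clipped at $G$. At this point, fewer than $3k$ gradients should exceed $G$, so that the bias is small. More than $k$ of them should exceed $G/4$, so that the noise is no larger than needed. A search over $G$ alone does not achieve this, because two nearly stationary points for the same level can have very different gradients. A bisection between two such points also fails, because the set of nearly stationary points is not convex. We therefore bisect over \emph{regularizers}.

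\paragraph{Clipped losses.} Let $\ell^G(\theta)=\min_w\{\ell(\theta-w)+G\norm w\}$, and $G_j=2^j\xi$. A \emph{level} is a number $u\in\{0,\frac1n,\frac2n,\dots,T\}$. Writing $u=j+v$ with $j$ an integer and $0\le v<1$, we set
\[
G(u)=G_j,\qquad \ell^{(u)}=(1-v)\ell^{G_j}+v\ell^{G_{j+1}},\qquad F_u=\sum_{i=1}^n\ell_i^{(u)} .
\]
Let $N(\theta,G)$ be the number of indices $i$ with $\norm{\nabla\ell_i(\theta)}>G$. The parameters are
\begin{gather*}
M=(3T+1)(T+2),\qquad \sigma^2=\frac{M}{2\rho},\qquad \nu=1+6\sigma\Big(\sqrt d+\sqrt{2\log(2M/\gamma)}\Big),\\
\omega=3\sqrt T\,\nu,\qquad k=\lceil(6T+9)\omega\rceil,\qquad \lambda_l=\frac{2^l\xi^2}{2nB},\qquad Q_0=\frac{\lambda_0}2\norm{\cdot}^2 .
\end{gather*}

\paragraph{The subroutine $\textsc{Solve}(u,Q)$.} Here $Q$ is a public quadratic with Hessian $\lambda I_d$, where $\lambda\ge\lambda_0$. We run~\eqref{eq:npd} on $\Psi=F_u+Q$ with $\sigma_t=6\sigma G(u)\tau_t$. Before adding the noise, $p_t$ may be replaced by any deterministic approximation within distance $G(u)\tau_t$. We return $\theta_T$ with the label \emph{high} if $N(\theta_T,G(u)/4)+\mathcal N(0,\sigma^2)\ge2k$, and \emph{low} otherwise.

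\paragraph{The algorithm.}
\begin{enumerate}
\item Call $\textsc{Solve}(0,Q_0)$. If the point is low, output it and stop.
\item Attach the point $0$, labeled low, to the level $T$. By binary search with calls to $\textsc{Solve}(\cdot,Q_0)$, find a level $u$ with a high point $\theta^+$ such that the level $u+\frac1n$ has a low point $\theta^-$.
\item For $l=0,\dots,T-1$, do the following.
\begin{itemize}
\item For $i=0,\dots,4$, let $z_i=\theta^-+\frac i4(\theta^+-\theta^-)$ and $Q^i=Q_l+\frac{\lambda_l}2\norm{\cdot-z_i}^2$.
\item Let $y_0=\theta^-$, $y_4=\theta^+$, and $y_i=\textsc{Solve}(u,Q^i)$ for $1\le i\le3$. By binary search, using only two of these calls, find $i$ such that $y_i$ is low and $y_{i+1}$ is high.
\item Set $(\theta^-,\theta^+)=(y_i,y_{i+1})$. Set $Q_{l+1}=Q^0$ if $i=0$, and $Q_{l+1}=Q^{i+1}$ otherwise.
\end{itemize}
\item Output $\theta^+$.
\end{enumerate}

\section{CONCLUSION}

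We have shown that the usefulness of relative sensitivity for private convex optimization is governed by $\es=\eps/\sqrt{d\log(1/\delta)}$. Slightly below this value, one can optimize as if the sensitivity at the optimum held everywhere. Above it, nothing improves on perturbing the minimizer in the worst case. For sums of convex losses, the threshold can be reached up to logarithms without any sensitivity assumption. The main question that we leave open is whether the factor $\sqrt{\log\kappa}$ in Theorem~\ref{thm:main} can be removed beyond quadratics, which would allow arbitrarily ill-conditioned objectives.

\begin{thebibliography}{99}
\small

\bibitem[Abadi et~al.(2016)]{abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{CCS}, 2016.

\bibitem[Afzali et~al.(2026)]{afzali}
M.~Afzali, H.~Ashtiani, and A.~Smith.
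Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

\bibitem[Allen-Zhu(2018)]{az}
Z.~Allen-Zhu.
How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem[Andrew et~al.(2021)]{andrew}
G.~Andrew, O.~Thakkar, H.~B. McMahan, and S.~Ramaswamy.
Differentially private learning with adaptive clipping. In \emph{NeurIPS}, 2021.

\bibitem[Arora et~al.(2023)]{arora}
R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah.
Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.

\bibitem[Asi et~al.(2024)]{alt}
H.~Asi, D.~Liu, and K.~Tian.
Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789, 2024.

\bibitem[Bassily et~al.(2014)]{bst}
R.~Bassily, A.~Smith, and A.~Thakurta.
Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

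\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Brown et~al.(2021)]{brown21}
G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman, and L.~Zakynthinou.
Covariance-aware private mean estimation without private covariance estimation. In \emph{NeurIPS}, 2021.

\bibitem[Brown et~al.(2024)]{brown24}
G.~Brown, J.~Hayes, S.~Hopkins, W.~Kong, X.~Liu, S.~Oh, J.~C. Perdomo, and A.~Smith.
Insufficient statistics perturbation: Stable estimators for private least squares. In \emph{COLT}, 2024.

\bibitem[Bun and Steinke(2016)]{bs}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Bun et~al.(2014)]{buv}
M.~Bun, J.~Ullman, and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

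\bibitem[Bun et~al.(2018)]{bdrs}
M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke.
Composable and versatile privacy via truncated CDP. In \emph{STOC}, 2018.

\bibitem[Chaudhuri et~al.(2011)]{cms}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate.
Differentially private empirical risk minimization. \emph{JMLR}, 12, 2011.

\bibitem[Das et~al.(2023)]{das}
R.~Das, S.~Kale, Z.~Xu, T.~Zhang, and S.~Sanghavi.
Beyond uniform Lipschitz condition in differentially private optimization. In \emph{ICML}, 2023.

\bibitem[Dwork and Lei(2009)]{ptr}
C.~Dwork and J.~Lei.
Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem[Dwork et~al.(2006)]{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Feldman et~al.(2020)]{fkt}
V.~Feldman, T.~Koren, and K.~Talwar.
Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.

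\bibitem[Gopi et~al.(2022)]{gll}
S.~Gopi, Y.~T. Lee, and D.~Liu.
Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.

\bibitem[Hendrikx et~al.(2024)]{hmb}
H.~Hendrikx, P.~Mangold, and A.~Bellet.
The relative Gaussian mechanism and its application to private gradient descent. In \emph{AISTATS}, 2024. arXiv:2308.15250.

\bibitem[Huang et~al.(2021)]{hly}
Z.~Huang, Y.~Liang, and K.~Yi.
Instance-optimal mean estimation under differential privacy. In \emph{NeurIPS}, 2021.

\bibitem[Lowy(2026)]{lowy}
A.~Lowy.
Optimal rates for pure $\eps$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.

\bibitem[Menart et~al.(2024)]{menart}
M.~Menart, E.~Ullah, R.~Arora, R.~Bassily, and C.~Guzm\'an.
Differentially private non-convex optimization under the KL condition with optimal rates. In \emph{ALT}, 2024.

\bibitem[Nissim et~al.(2007)]{nrs}
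K.~Nissim, S.~Raskhodnikova, and A.~Smith.
Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem[Steinke and Ullman(2016)]{su}
T.~Steinke and J.~Ullman.
Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.

\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

Appendix~\ref{app:upper} proves the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:quad}, and Appendix~\ref{app:lower} their lower bounds. Appendix~\ref{app:erm} proves Theorem~\ref{thm:erm} and Proposition~\ref{prop:tight}.

\section{Proofs of the upper bounds}\label{app:upper}

For $x\sim y$, the \emph{privacy loss} is the logarithm of the ratio between the output densities under $x$ and under $y$. If for all $x\sim y$ it is at most $\eps$ with probability at least $1-\delta$ under $x$, then the algorithm is $(\eps,\delta)$-DP.

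\subsection{Noisy proximal descent (Theorem~\ref{thm:main}(i))}

We use the parameters~\eqref{eq:schedule} and assume that $\eta\le\es/(41\sqrt{T+1})$. Since $T+1\le4\log\kappa$, this follows from the hypothesis with $c=1/82$. Note that $\beta_t\le2\beta$ and $\sum_{t=0}^T\beta_t\le5\beta$.

\textbf{Bounding the gradients along the trajectory.} Let $g_t=\nabla f_x(p_t)$. Then $g_0=0$, and $\theta_{t-1}-p_t=\tau_tg_t$ for $t\ge1$. Comparing $p_t$ with $p_{t-1}$ in the definition of the proximal step, and using $\tau_{t-1}=2\tau_t$, we get
\[
f_x(p_t)+\frac{\tau_t}2\norm{g_t}^2\le f_x(p_{t-1})+\frac{\norm{p_{t-1}-\theta_{t-1}}^2}{2\tau_t}=f_x(p_{t-1})+\beta_{t-1}\norm{Z_{t-1}}^2 .
\]
Summing over $t$ gives
\begin{equation}\label{eq:energy}
f_x(p_T)-\min f_x+\frac12\sum_{t=0}^T\tau_t\norm{g_t}^2\le S,\qquad\text{where } S=\sum_{t=0}^{T-1}\beta_t\norm{Z_t}^2 .
\end{equation}

\textbf{Utility.} Since $\kappa\mu\tau_T\le1$, smoothness gives $\E f_x(\theta_T)\le\E f_x(p_T)+\beta_Td/2$. By~\eqref{eq:energy}, the excess risk is at most $d\sum_t\beta_t\le5\beta d=640E_0$.

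\textbf{Privacy.} We show that the whole sequence $(\theta_0,\dots,\theta_T)$ is private. Run the algorithm on $x$. Let $p_0'=\argmin f_y$ and $p_t'=\prox_{\tau_tf_y}(\theta_{t-1})$, and let $a_t=(p_t-p_t')/\sigma_t$. The vector $a_t$ is determined by $Z_0,\dots,Z_{t-1}$. The privacy loss equals
\[
\sum_{t=0}^T\ip{a_t}{Z_t}+\frac V2,\qquad\text{where } V=\sum_{t=0}^T\norm{a_t}^2 .
\]
By Lemma~\ref{lem:prox} and~\eqref{eq:rel}, $\norm{a_t}^2\le\tau_t(\eta^2\norm{g_t}^2+R^2)/\beta_t$. We use $\beta_t\ge\beta/(T+1)$ for the first term and $\beta_t\ge\beta2^{-t/2}$ for the second. Together with~\eqref{eq:energy}, this yields
\[
V\le\frac{2\eta^2(T+1)S}{\beta}+\frac{4R^2}{\mu\beta}.
\]
Since $(1-v)^{-1/2}\le e^v$ for $v\in[0,1/2]$,
\[
\E e^{S/(8\beta)}=\prod_{t<T}\Big(1-\frac{\beta_t}{4\beta}\Big)^{-d/2}\le e^{5d/4}.
\]
Hence $\PP(S>26\beta d)\le e^{-2d}\le\delta^2$. When $S\le26\beta d$, we have
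\[
V\le52\eta^2(T+1)d+\frac{\eps^2}{32\Lambda}\le V_0,\qquad\text{where } V_0=\frac{\eps^2}{16\Lambda}.
\]
For every $q>0$, the variable $\exp(q\sum_t\ip{a_t}{Z_t}-q^2V/2)$ has mean one. Taking $q=\eps/(2V_0)$, Markov's inequality gives
\[
\PP\Big(\sum_t\ip{a_t}{Z_t}>\frac\eps2,\ V\le V_0\Big)\le e^{-\eps^2/(8V_0)}=\delta^2 .
\]
The privacy loss is thus at most $\eps/2+V_0/2\le\eps$, except with probability $2\delta^2\le\delta$. \qed

\subsection{Output perturbation (Theorem~\ref{thm:main}(ii))}

Release $\argmin f_x+\sigma_0Z_0$ with $\sigma_0^2=16R^2\Lambda/(\mu\eps)^2$. Neighboring minimizers are within distance $R/\mu$, so $V\le V_0$ always, and privacy follows as above. By smoothness, the excess risk is at most $\kappa\mu\sigma_0^2d/2=8\kappa E_0$. \qed

\subsection{Quadratics (Theorem~\ref{thm:quad})}\label{app:quadup}

Let $f_x$ have Hessian $H_x$ and minimizer $\theta_x$. We release $\theta_x+\sqrt\beta H_x^{-1/2}Z$, where $Z\sim\mathcal N(0,I_d)$ and now $\beta=16R^2\Lambda/(\mu\eps^2)$. The excess risk is $\beta d/2=8E_0$.

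Let $x\sim y$. Sending $\theta$ to infinity along a ray in~\eqref{eq:rel} shows that $\norm{(H_y-H_x)H_x^{-1}}\le\eta$ in operator norm. The matrix $D=H_x^{-1/2}(H_y-H_x)H_x^{-1/2}$ is symmetric and has the same eigenvalues, so $\norm D\le\eta\le1/10$.

Applying~\eqref{eq:rel} at $\theta_y$ with $x$ and $y$ exchanged gives $\norm{H_x(\theta_x-\theta_y)}\le R$. The vector $a=H_x^{1/2}(\theta_x-\theta_y)/\sqrt\beta$ therefore satisfies $\norm a^2\le R^2/(\mu\beta)=\eps^2/(16\Lambda)$. The privacy loss is
\[
\tfrac12\big(Z^\top DZ-\tr D\big)+\tfrac12\big(\tr D-\log\det(I_d+D)\big)+a^\top(I_d+D)Z+\tfrac12a^\top(I_d+D)a .
\]
For any symmetric $D$ and $q>0$, we have $Z^\top DZ-\tr D\le2\norm D_F\sqrt q+2\norm Dq$ with probability at least $1-e^{-q}$ \citep[Example 2.12]{blm}. With $q=2\Lambda$, the first term is thus at most $\eta\sqrt{2d\Lambda}+2\eta\Lambda\le0.35\eps$, except with probability $\delta^2$. The second term is at most $\eta^2d/2\le0.01\eps$. The third is at most $2.2\norm a\sqrt\Lambda\le0.55\eps$, except with probability $\delta^2$. The fourth is at most $0.04\eps$. The sum is less than $\eps$. \qed

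\section{Proofs of the lower bounds}\label{app:lower}

We assume~\eqref{eq:regime} throughout, and let $r=\lfloor\Lambda/(64\eps)\rfloor\ge\Lambda/(128\eps)$. We use the convention $\operatorname{sign}(0)=1$.

\subsection{Private outputs are weakly correlated with the data}

The following is a version of the argument of \citet{su}.

\begin{lemma}\label{lem:corr}
Let $1\le s\le d$, and let $v$ be uniform on $\{\pm1\}^s$. Let $x(v)$ be a dataset in which only $r$ given records depend on $v$. If $\cA$ is $(\eps,\delta)$-DP with values in $\{\pm1\}^s$, then
\[
\E\ip{\cA(x(v))}{v}\le\tfrac12\sqrt{s\Lambda}.
\]
\end{lemma}

\begin{proof}
Fix $v_0\in\{\pm1\}^s$. The output $\cA(x(v_0))$ is independent of $v$. By group privacy and Hoeffding's inequality, for $q\ge0$,
\[
\PP\big(\ip{\cA(x(v))}v>q\big)\le e^{r\eps}\Big(\PP\big(\ip{\cA(x(v_0))}v>q\big)+r\delta\Big)\le e^{\Lambda/64}\big(e^{-q^2/(2s)}+r\delta\big).
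\]
Let $q_0=\sqrt{s\Lambda/32}$. For $q\ge q_0$, we have $e^{\Lambda/64-q^2/(2s)}\le e^{-(q-q_0)^2/(2s)}$. Integrating the tail over $[0,s]$ bounds the expectation by
\[
q_0+\sqrt{\pi s/2}+sr\delta e^{\Lambda/64}.
\]
Since $\delta\le(\eps/d)e^{-\Lambda/2}$, the last term is at most $1$. As $\Lambda\ge64$, the sum is at most $(0.18+0.16+0.13)\sqrt{s\Lambda}$.
\end{proof}

\subsection{The jump (Theorem~\ref{thm:main})}

\textbf{1 - A well-conditioned family.} Let $s=\lceil\Lambda\rceil$ and $J=\lfloor d/s\rfloor$, so that $Js\ge d/2$. A dataset consists of $J$ consecutive groups of $r$ records, each record in $\{\pm1\}^s$. Let $m(x)\in[-1,1]^d$ be the concatenation of the $J$ group means, padded with zeros. For $x\sim y$,
\[
\norm{m(x)-m(y)}_1\le\frac{2s}r\le\Delta_1:=260\eps,\qquad
\norm{m(x)-m(y)}\le\frac{2\sqrt s}r\le\Delta_2:=\frac{260\eps}{\sqrt\Lambda}.
\]
Let $\tilde h_x(\theta)=\sum_{j=1}^d(\theta_j^2-m_j(x)\sin\theta_j)$ and $h_x=\tilde h_x-\min\tilde h_x$. The Hessian of $h_x$ lies between $I_d$ and $3I_d$. At every point, we have
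\begin{equation}\label{eq:h}
2h_x\le\norm{\nabla h_x}^2\le6h_x,\qquad|h_x-h_y|\le2\Delta_1,\qquad\norm{\nabla h_x-\nabla h_y}\le\Delta_2 .
\end{equation}

\textbf{2 - Private algorithms cannot make $h_x$ small.} Fill each group with $r$ copies of a uniform sign vector, independently across groups. Let $\hat\theta$ be the output of any $(\eps,\delta)$-DP algorithm. Call a coordinate $j\le Js$ \emph{wrong} if $\operatorname{sign}(\hat\theta_j)\ne m_j(x)$.

Apply Lemma~\ref{lem:corr} to one group, conditionally on the others. Since $\sqrt{s\Lambda}\le s$, the group has at least $s/4$ wrong coordinates in expectation. The total number of wrong coordinates has mean at least $d/8$ and is at most $d$. It is therefore at least $d/16$ with probability at least $1/16$.

For $m=\pm1$, the function $z\mapsto z^2-m\sin z$ is convex and $3$-smooth, with value $0$ and slope $-m$ at the origin. It is thus nonnegative when $mz\le0$, and its minimum is at most $-1/6$. Each wrong coordinate contributes at least $1/6$ to $h_x(\hat\theta)$, and so
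\begin{equation}\label{eq:hard}
\PP\big(h_x(\hat\theta)\ge4H\big)\ge\frac1{16},\qquad\text{where } H=\frac d{384}.
\end{equation}

\textbf{3 - Making the objective steep.} Let $A=(\kappa-3)/24$ and $\lambda=\log(\kappa)/H$, and note that $\lambda H\ge1$. We define
\[
w(z)=\frac1H\int_{-\infty}^{\min(z,3H)}\min\big\{1,e^{\lambda(q-2H)}\big\}\,{\rm d}q,\qquad
\psi(z)=\int_0^z\big(1+Aw(q)\big)\,{\rm d}q,\qquad f_x=\psi\circ h_x .
\]
For $z\le2H$, we have $w(z)=e^{\lambda(z-2H)}/(\lambda H)$. Then $w$ grows with slope $1/H$ until $3H$, and is constant afterwards. This gives the following properties.
\begin{enumerate}
\item[(a)] We have $0\le w'\le\lambda w$, so $\log\psi'$ is $\lambda$-Lipschitz.
\item[(b)] We have $w(H)\le1/\kappa$, so $\psi'\le2$ on $[0,H]$.
\item[(c)] We have $1\le\psi'\le1+2A$ and $0\le\psi''\le A/H$, and $\psi''=0$ beyond $3H$.
\item[(d)] We have $w\ge1$ beyond $3H$, so $\psi(4H)\ge(4+A)H\ge\kappa H/24$.
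\end{enumerate}
The gradient of $f_x$ is locally Lipschitz. Outside the null set $\{h_x=3H\}$,
\[
\nabla^2f_x=\psi'(h_x)\nabla^2h_x+\psi''(h_x)\nabla h_x\nabla h_x^\top .
\]
By (c) and~\eqref{eq:h}, the eigenvalues of this matrix lie between $1$ and $3(1+2A)+18A=\kappa$. So $f_x$ is $1$-strongly convex and $\kappa$-smooth, with minimum $0$. By (d) and~\eqref{eq:hard}, every private algorithm has excess risk at least $\kappa H/384$ on some dataset.

\textbf{4 - Relative sensitivity.} Let $\zeta=2\lambda\Delta_1$. We have $\zeta=O(\eps\log(\kappa)/d)$ and $\Delta_2/\sqrt H=O(\es)$. Under the hypothesis of part (ii), with $C$ large enough,
\begin{equation}\label{eq:etabig}
\sqrt2\Big(2\zeta+\frac{3\Delta_2}{\sqrt{2H}}\Big)\le\eta\le1 .
\end{equation}
For $x\sim y$, we write
\[
\nabla f_y-\nabla f_x=\Big(\frac{\psi'(h_y)}{\psi'(h_x)}-1\Big)\nabla f_x+\psi'(h_y)\big(\nabla h_y-\nabla h_x\big).
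\]
By (a) and~\eqref{eq:h}, the ratio $\psi'(h_y)/\psi'(h_x)$ lies in $[e^{-\zeta},e^\zeta]$, and $\zeta\le1$. The first term thus has norm at most $2\zeta\norm{\nabla f_x}$, and the second at most $3\Delta_2\psi'(h_x)$.

Where $h_x\le H$, we have $\psi'(h_x)\le2$ by (b). Elsewhere, $\norm{\nabla h_x}\ge\sqrt{2H}$, and so $\psi'(h_x)\le\norm{\nabla f_x}/\sqrt{2H}$. In both cases,
\[
\norm{\nabla f_y-\nabla f_x}\le\Big(2\zeta+\frac{3\Delta_2}{\sqrt{2H}}\Big)\norm{\nabla f_x}+6\Delta_2 .
\]
Squaring and using~\eqref{eq:etabig} shows that $f$ has $(\eta,R_0)$-relative sensitivity, with $R_0=9\Delta_2$.

\textbf{5 - Rescaling.} Let $b=R/(\mu R_0)$. The functions $\theta\mapsto\mu b^2f_x(\theta/b)$ are $\mu$-strongly convex and $\kappa\mu$-smooth, and have $(\eta,R)$-relative sensitivity. Hence
\[
\cE(\eta,\kappa)\ge\mu b^2\,\frac{\kappa H}{384}=\frac{\kappa R^2d}{384^2\,\mu R_0^2}\ge c\,\kappa E_0 ,
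\]
which proves the lower bound in (ii).

For (i), we use the construction with $A=0$, that is, $f_x=h_x$. By~\eqref{eq:h}, this family is $3$-smooth and has $(0,R_0)$-relative sensitivity. After rescaling, it gives $\cE(\eta,\kappa)\ge cE_0$ for all $\eta\ge0$ and $\kappa\ge3$. \qed

\subsection{Quadratics (Theorem~\ref{thm:quad})}\label{app:quadlow}

\textbf{The family.} Let $J=\lfloor d/\Lambda\rfloor\ge d/(2\Lambda)$. A dataset consists of $Jr$ records in $\{\pm1\}^d$, and $t=t(x)\in\R^d$ is their sum. We define
\[
a(z)=\mu e^{\eta|z|/8},\qquad m(z)=\frac R{6\sqrt d}\int_0^z\frac{{\rm d}q}{a(q)},\qquad f_x(\theta)=\frac12\sum_{j=1}^da(t_j)\big(\theta_j-m(t_j)\big)^2 .
\]
Let $y\sim x$ and $t'=t(y)$, so that $|t_j'-t_j|\le2$ for all $j$. Then
\[
\partial_jf_y-\partial_jf_x=\Big(\frac{a(t_j')}{a(t_j)}-1\Big)\partial_jf_x+a(t_j')\big(m(t_j)-m(t_j')\big).
\]
Between $t_j$ and $t'_j$, the function $a$ varies by a factor of at most $e^{\eta/4}$. The two terms are therefore at most $\frac\eta2|\partial_jf_x|$ and $R/(2\sqrt d)$ in absolute value. This gives $\norm{\nabla f_y-\nabla f_x}\le(\eta\norm{\nabla f_x}+R)/2$, which implies~\eqref{eq:rel}.

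\textbf{The risk.} Take independent uniform sign vectors $v_1,\dots,v_J$, and repeat each of them $r$ times. Then $t=rS$, where $S=\sum_iv_i$. Let $\hat\theta$ be a private output, and $\hat v$ its vector of signs. Applying Lemma~\ref{lem:corr} with $s=d$ to each $v_i$, conditionally on the others, we get
\[
\E\ip{\hat v}S\le\tfrac12J\sqrt{d\Lambda}\le\tfrac12d\sqrt J .
\]
On the other hand, $\E S_j^2=J$ and $\E S_j^4\le3J^2$, so $\E|S_j|\ge\sqrt{J/3}$ by H\"older's inequality. Let $j$ be a uniformly random coordinate, and $Y=|S_j|\mathbf 1\{\hat v_jS_j<0\}/\sqrt J$. Then
\[
\E Y=\frac{\E\norm S_1-\E\ip{\hat v}S}{2d\sqrt J}\ge\frac1{30},\qquad\E Y^2\le1 .
\]
By the Paley--Zygmund inequality, $\PP(Y\ge1/60)\ge1/3600$. On this event, $|t_j|\ge r\sqrt J/60\ge c/\es$ and $\hat\theta_jm(t_j)\le0$. Writing $z=\eta|t_j|/8$, coordinate $j$ then contributes at least
\[
\frac12a(t_j)m(t_j)^2=\frac{R^2t_j^2}{72\mu d}\Big(\int_0^1e^{z(1/2-q)}\,{\rm d}q\Big)^2\ge\frac{R^2t_j^2}{72\mu d}\cdot\frac{e^{z/2}}{16}
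\]
to $f_x(\hat\theta)$, where we restricted the integral to $q\le1/4$. Summing over the $d$ coordinates gives $\E f_x(\hat\theta)\ge cE_0e^{c\eta/\es}$, while $\min f_x=0$. \qed

\section{Proofs for empirical risk minimization}\label{app:erm}

\subsection{Two lemmas}

The first lemma collects standard facts on Lipschitz extensions.

\begin{lemma}\label{lem:ext}
If $\ell\in\cL$ and $G>0$, then $\ell^G\in\cL$ and $\norm{\nabla\ell^G}\le G$. Moreover, $\nabla\ell^G(\theta)=\nabla\ell(\theta)$ whenever $\norm{\nabla\ell(\theta)}\le G$.
\end{lemma}

\begin{proof}
As an infimal convolution of $\ell$ with $G\norm\cdot$, the function $\ell^G$ is convex and $G$-Lipschitz, and $0\le\ell^G\le\ell$. Since $\ell\ge0$, the minimum that defines $\ell^G(\theta)$ is attained at some $w$. Using the same $w$ at another point $\theta'$ gives
\[
\ell^G(\theta')\le\ell^G(\theta)+\ip{\nabla\ell(\theta-w)}{\theta'-\theta}+\tfrac L2\norm{\theta'-\theta}^2 .
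\]
A convex function with such an upper bound at every point is differentiable and $L$-smooth, and its gradient at $\theta$ is $\nabla\ell(\theta-w)$. If $\norm{\nabla\ell(\theta)}\le G$, then $w=0$ is optimal.
\end{proof}

It follows that $\ell^{(u)}\in\cL$, and that
\begin{equation}\label{eq:levels}
\norm{\nabla\ell^{(u)}}\le2G(u),\qquad\nabla\ell^{(u)}=\nabla\ell\ \text{ where }\norm{\nabla\ell}\le G(u),\qquad\norm{\nabla F_{u+1/n}-\nabla F_u}\le3G(u).
\end{equation}

The second lemma shows that the errors of proximal descent add up in squares, even when they are adversarial.

\begin{lemma}\label{lem:squares}
In Definition~\ref{def:npd}, suppose that $\Psi$ is $\tau_T^{-1}$-smooth, and that $\theta_t=p_t+\tau_tw_t$ for arbitrary vectors with $\norm{w_t}\le b$. Then $\norm{\nabla\Psi(\theta_T)}\le(2\sqrt T+1)b$.
\end{lemma}

\begin{proof}
Let $g_t=\nabla\Psi(p_t)$. From $p_{t+1}+\tau_{t+1}g_{t+1}=\theta_t$ and $\tau_t=2\tau_{t+1}$, we get $p_{t+1}-p_t=\tau_{t+1}(2w_t-g_{t+1})$. Monotonicity of $\nabla\Psi$ then gives
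\[
\ip{g_{t+1}-g_t}{g_{t+1}-2w_t}\le0 .
\]
This says that $g_{t+1}$ lies in the ball that has the segment $[g_t,2w_t]$ as a diameter. Hence
\[
\norm{g_{t+1}}\le\frac{\norm{g_t+2w_t}+\norm{g_t-2w_t}}2\le\sqrt{\norm{g_t}^2+4\norm{w_t}^2}.
\]
Since $g_0=0$, we obtain $\norm{g_T}\le2\sqrt T\,b$. By smoothness, moving from $p_T$ to $\theta_T$ changes the gradient by at most $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erm}}

The choice of $T$ ensures that
\begin{equation}\label{eq:T}
T\ge5,\qquad\lambda_T\ge16nL,\qquad G_T\ge4n\sqrt{2LB},\qquad\lceil\log_2(nT)\rceil\le T .
\end{equation}

\textbf{1 - Privacy.} The algorithm calls \textsc{Solve} at most $1+T+2T$ times, with arguments that are determined by earlier releases. Each call releases $T+1$ vectors and one count, so there are at most $M$ releases.

Replacing a record changes $\nabla F_u$ by at most $4G(u)$. By Lemma~\ref{lem:prox}, given the earlier releases, it changes $p_t$ by at most $4G(u)\tau_t$, and its approximation by at most $6G(u)\tau_t$. It changes a count by at most $1$. Each release is thus a Gaussian mechanism that is $1/(2\sigma^2)$-zCDP. By adaptive composition \citep{bs}, the algorithm is $\rho$-zCDP.

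\textbf{2 - Guarantees of \textsc{Solve}.} With probability at least $1-\gamma$, all the standard Gaussian vectors have norm at most $\sqrt d+\sqrt{2\log(2M/\gamma)}$, and the noise on every count is at most $\sigma\sqrt{2\log(2M/\gamma)}<k$ in absolute value. We work on this event from now on.

In every call, $\norm{\theta_t-p_t}\le\tau_t\nu G(u)$. The function $F_u+Q$ is $(nL+\lambda)$-smooth, and $\tau_T(nL+\lambda)\le1$ by~\eqref{eq:T}. By Lemma~\ref{lem:squares}, the point $\theta$ returned by $\textsc{Solve}(u,Q)$ satisfies
\begin{equation}\label{eq:solve}
\norm{\nabla(F_u+Q)(\theta)}\le\omega G(u),\qquad
\begin{cases}N(\theta,G(u)/4)>k&\text{if it is high,}\\ N(\theta,G(u)/4)<3k&\text{if it is low.}\end{cases}
\end{equation}
The point $0$ attached to the level $T$ also satisfies~\eqref{eq:solve} with $Q=Q_0$. This follows from~\eqref{eq:levels} and~\eqref{eq:T}, since $\norm{\nabla\ell(0)}\le\sqrt{2LB}$ for all $\ell\in\cL$.

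\textbf{3 - The invariant of the bisection.} Suppose that the algorithm does not stop at its first step. Let $u$ be the level that it selects, $G=G(u)$ and $W=3\omega G$. The Hessian of $Q_l$ is $\lambda_lI_d$, because $\lambda_{l+1}=2\lambda_l$. We claim that after $l$ rounds,
\begin{equation}\label{eq:inv}
\norm{\nabla(F_u+Q_l)(\theta^\pm)}\le W,\qquad N(\theta^-,G/2)<3k,\qquad N(\theta^+,G/4)>k .
\end{equation}
For $l=0$, the claims on $\theta^+$ follow from~\eqref{eq:solve}. Since $G(u+1/n)\le2G$, we also have $N(\theta^-,G/2)<3k$, and~\eqref{eq:levels} gives $\norm{\nabla(F_u+Q_0)(\theta^-)}\le2\omega G+3G\le W$.

Assume~\eqref{eq:inv} for some $l$. Strong convexity gives $\norm{\theta^+-\theta^-}\le2W/\lambda_l$, and so
\[
\norm{\nabla Q^{i+1}-\nabla Q^i}=\lambda_l\norm{z_{i+1}-z_i}\le W/2 .
\]
The gradient of $F_u+Q^i$ at $y_i$ has norm at most $W$ for $i\in\{0,4\}$, because then $y_i=z_i$. For a newly computed point $y_i$, it has norm at most $W/3$ by~\eqref{eq:solve}.

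The algorithm keeps the regularizer of one of the two selected points, and the other point is always a newly computed one. At that other point, the gradient has norm at most $W/3+W/2\le W$. The bounds on the counts follow from~\eqref{eq:solve}. This proves~\eqref{eq:inv} for $l+1$.

After the last round, we have $\omega\le k<N(\theta^+,G/4)\le n$. Thus, by~\eqref{eq:T},
\[
\norm{\theta^+-\theta^-}\le\frac{6\omega G}{16nL}\le\frac G{2L}.
\]
Each $\nabla\ell_i$ therefore differs by at most $G/2$ between the two points, and $N(\theta^+,G)\le N(\theta^-,G/2)<3k$.

\textbf{4 - Removing the regularizer.} Let $m_l=\argmin(F_u+Q_l)$. Since $F_u\ge0$ and $F_u(0)\le nB$, we have
\[
\norm{\nabla Q_0(m_0)}=\lambda_0\norm{m_0}\le\sqrt{2\lambda_0nB}=\xi\le W .
\]
By~\eqref{eq:inv}, after $l$ rounds both points $\theta^\pm$ are within distance $W/\lambda_l$ of $m_l$. So is the center $z$ of the quadratic $Q_{l+1}-Q_l$, which lies between them. The gradient of $F_u+Q_{l+1}$ at $m_l$ is $\lambda_l(m_l-z)$, which has norm at most $W$. Hence $\lambda_{l+1}\norm{m_{l+1}-m_l}\le W$, and
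\[
\norm{\nabla Q_{l+1}(m_{l+1})}\le\norm{\nabla Q_{l+1}(m_l)}+W\le\norm{\nabla Q_l(m_l)}+2W .
\]
The output $\hat\theta=\theta^+$ is within distance $W/\lambda_T$ of $m_T$, so $\norm{\nabla Q_T(\hat\theta)}\le(2T+2)W$. With~\eqref{eq:inv}, this gives $\norm{\nabla F_u(\hat\theta)}\le(2T+3)W\le kG$.

If the algorithm stops at its first step, set $u=0$ and $G=\xi$. The same argument, with no rounds, gives $\norm{\nabla F_0(\hat\theta)}\le(2\omega+1)\xi\le kG$. Moreover, $N(\hat\theta,G)<3k$ by~\eqref{eq:solve}.

\textbf{5 - Conclusion.} In all cases, $\norm{\nabla F_u(\hat\theta)}\le kG$ and $N(\hat\theta,G)<3k$, and either $G=\xi$ or $N(\hat\theta,G/4)>k$. Let $|I|\ge n-k$, and let $\Gamma=\max_{i\in I}\norm{\nabla\ell_i(\hat\theta)}$. If $N(\hat\theta,G/4)>k$, then one of the records that it counts belongs to $I$. Hence $G\le\max\{\xi,4\Gamma\}$. At the point $\hat\theta$, we write
\[
\sum_{i\in I}\nabla\ell_i=\nabla F_u-\sum_{i\notin I}\nabla\ell_i^{(u)}+\sum_{i\in I}\big(\nabla\ell_i-\nabla\ell_i^{(u)}\big).
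\]
By~\eqref{eq:levels}, fewer than $3k$ terms of the last sum are nonzero. The norm of the right-hand side is thus at most
\[
kG+2kG+3k(\Gamma+2G)=9kG+3k\Gamma\le39k\max\{\xi,\Gamma\},
\]
which proves~\eqref{eq:cert}.

Finally, each of the $O(T^2)$ points $p_t$ solves a single convex program. Its variables are $\theta$ and the shifts $w$ that appear in the Lipschitz extensions, as in \citet{lowy}. \qed

\subsection{Tightness (Proposition~\ref{prop:tight})}

Let $\mathcal V$ be a maximal subset of the ball of radius $\sqrt{2B/L}$ around the origin whose points are at distance more than $\xi/L$ from each other. Comparing volumes gives $|\mathcal V|\ge(2LB/\xi^2)^{d/2}$. For $v\in\mathcal V$, consider the dataset whose first $80k$ losses equal $\frac L2\norm{\cdot-v}^2$ and whose other losses are zero. On this dataset, \eqref{eq:cert} reads
\[
2L\norm{\hat\theta-v}\le\max\{\xi,\ L\norm{\hat\theta-v}\}.
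\]
This forces $\norm{\hat\theta-v}\le\xi/(2L)$, so the output identifies $v$ with probability at least $1/2$.

Any two of these datasets differ in $80k$ records. By group privacy for zCDP \citep{bs}, the Kullback--Leibler divergence between their output distributions is at most $\rho(80k)^2$. Fano's inequality and $d\ge8$ then give
\[
\rho(80k)^2\ge\tfrac12\log|\mathcal V|-\log2\ge\tfrac d8\log(2LB/\xi^2),
\]
and the claim follows since $80\sqrt8\le230$. \qed

\end{document}
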